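\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,fullpage,amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{algorithm}{Algorithm}

\newcommand{\eps}{\varepsilon}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Maj}{Maj}
\DeclareMathOperator{\KL}{KL}

\title{Tight Bounds for Learning-Augmented Moment Estimation\\ under Time Decay}
\author{Claude}
\date{Autonomous unpublished manuscript}

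\begin{document}
\maketitle

\begin{abstract}
Nagawanshi, Panthangi, Wang, Woodruff and Zhou recently showed that, given an oracle for the heavy hitters of every suffix of a stream, the $F_p$ moment of a sliding window can be $(1\pm\eps)$-approximated in $\tO(n^{1/2-1/p}/\eps^{4+p})$ bits. For every real $p>2$, we reduce the space to $\tO(n^{1/2-1/p}/\eps^{2})$ while making only one oracle query per update. With $O(\log n)$ queries per update, the same space suffices even if the answers are independently wrong with any constant probability below $1/2$.

We also treat arbitrary non-increasing decay functions, specified after the stream has ended. Here the space depends on when the oracle may be consulted. It is $\widetilde\Theta(n^{1/2-1/p}/\eps^{2})$ if any suffix can be queried at any time, and $\widetilde\Theta(n^{1/2-1/p}/\eps^{p})$ if a suffix can be queried only once it has begun. Our lower bounds hold for $\eps\ge n^{-1/(2p)}$. They show that the sliding-window algorithm is optimal up to logarithmic factors, and that under the second kind of access polynomial decay is strictly harder than sliding windows.
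\end{abstract}

\section{Introduction}

A data stream $\sigma_1,\dots,\sigma_m$ of items from $[n]$ defines a frequency vector $x$, where $x_i$ counts the occurrences of $i$. Since the work of Alon, Matias and Szegedy \cite{AMS99}, a central question has been how much memory is needed to approximate the moment $F_p(x)=\sum_i x_i^p$ in one pass. For constant $p>2$ and $\eps=\Omega(n^{-1/p})$, a $(1\pm\eps)$-approximation takes $\widetilde\Theta(n^{1-2/p}/\eps^2)$ bits\footnote{The notation $\tO(\cdot)$ and $\widetilde\Theta(\cdot)$ hides polylogarithmic factors in $n$. These factors, and all constants, may depend on $p$.} \cite{BJKS04,IW05,Gan15,WZ21a}. This is close to linear in $n$ when $p$ is large.

\paragraph{Learning-augmented algorithms.}
Predictions about the input offer a way around this bound. Hsu, Indyk, Katabi and Vakilian \cite{HIKV19} equipped streaming algorithms with an oracle that recognizes frequent items. Jiang, Li, Lin, Ruan and Woodruff \cite{JLL20} showed that an oracle for the predicate $x_i^p\ge F_p(x)/\sqrt n$ brings the space for $F_p$ down to $\tO(n^{1/2-1/p}/\eps^4)$. They also proved a lower bound of $\Omega(n^{1/2-1/p}/\eps^{2/p})$.

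\paragraph{Time-decay streams.}
When recent data matters more than old data, one weights each update by a non-increasing function of its age \cite{CS03,BLUZ19}. The best-known case is the sliding window \cite{DGIM02}, in which only the last $W$ updates count. Without predictions, smooth histograms \cite{BO07} carry $F_p$ algorithms over to windows at a cost of $\tO(\eps^{-p})$ times the space. Difference estimators \cite{WZ21b} remove this overhead for $p\le2$ and for integer $p>2$. Shahout, Sabek and Mitzenmacher \cite{SSM24} used predictions to estimate individual frequencies in a window.

The work closest to ours is by Nagawanshi, Panthangi, Wang, Woodruff and Zhou \cite{NPW26}. They introduced \emph{suffix-compatible} oracles, which recognize the heavy hitters of each suffix of the stream. Their main theorem, the best previous bound we know of, estimates $F_p$ on a sliding window in $\tO(n^{1/2-1/p}/\eps^{4+p})$ bits. If the oracle errs with probability $\delta\ge n^{-1/2}$, their bound is $\tO((n\delta)^{1-1/p}/\eps^{4+p})$. They also treat polynomial and exponential decay, and they suggest, without giving a bound, that difference estimators could improve the dependence on $\eps$. For windows, this leaves the exponent of $1/\eps$ anywhere between $2/p$ and $4+p$.

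\paragraph{Our results.}
We determine this exponent, both for windows and for general decay. Call an oracle query \emph{causal} if it concerns a suffix whose first update has already arrived.
\begin{itemize}[leftmargin=20pt]
\item \emph{Sliding windows.} Space $\tO(n^{1/2-1/p}/\eps^2)$ suffices for all window sizes at once (Theorem~\ref{thm:window}). The algorithm asks one causal question per update: is the arriving item heavy in the suffix that starts now? No algorithm does better by more than logarithmic factors, however it queries the oracle (Theorem~\ref{thm:lb-window}).
\item \emph{Stochastic oracles.} The bound is unchanged if the answers are independently wrong with constant probability $\delta<1/2$. If errors may be correlated arbitrarily and $\delta\le\eps/(400p)$, the space is $\tO((n^{1/2-1/p}+\delta n^{1-2/p})/\eps^2)$ (Theorem~\ref{thm:noisy}).
\item \emph{Arbitrary decay.} One sketch serves every non-increasing decay function. It takes $\tO(n^{1/2-1/p}/\eps^p)$ bits with one causal query per update, and $\tO(n^{1/2-1/p}/\eps^2)$ bits with unrestricted queries (Theorem~\ref{thm:decay}). With causal queries, the factor $\eps^{-p}$ is necessary already for a fixed polynomial decay (Theorem~\ref{thm:lb-decay}).
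\end{itemize}
The lower bounds cover $n^{-1/(2p)}\le\eps\le\eps_0$ for a constant $\eps_0$. Below this range, the bound $n^{1/2-1/p}/\eps^{4+p}$ of \cite{NPW26} already exceeds $n$. We have not optimized logarithmic factors or running time.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{@{}llll@{}}
\toprule
Model & Oracle access & Space & Reference\\
\midrule
Streaming & whole stream & $\tO(n^{1/2-1/p}/\eps^{4})$ & \cite{JLL20}\\
Streaming & whole stream & $\Omega(n^{1/2-1/p}/\eps^{2/p})$ & \cite{JLL20}\\
Sliding window & suffixes, causal & $\tO(n^{1/2-1/p}/\eps^{4+p})$ & \cite{NPW26}\\
\midrule
Sliding window & suffixes, causal or unrestricted & $\widetilde\Theta(n^{1/2-1/p}/\eps^{2})$ & Theorems \ref{thm:window}, \ref{thm:lb-window}\\
Arbitrary decay & suffixes, unrestricted & $\widetilde\Theta(n^{1/2-1/p}/\eps^{2})$ & Theorems \ref{thm:decay}, \ref{thm:lb-window}\\
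Arbitrary decay & suffixes, causal & $\widetilde\Theta(n^{1/2-1/p}/\eps^{p})$ & Theorems \ref{thm:decay}, \ref{thm:lb-decay}\\
\bottomrule
\end{tabular}
\caption{Space for $F_p$ estimation, $p>2$, with a deterministic oracle. The separate bounds of \cite{NPW26} for polynomial and exponential decay are discussed at the end of Section~\ref{sec:decay}.}
\end{table}

\paragraph{Our techniques.}
We start from precision sampling \cite{AKO11}. If $x_i$ is multiplied by a random $\rho$ with $\Pr[\rho>r]=r^{-p}$, the product exceeds a threshold with probability proportional to $x_i^p$. So we make $O(1/\eps^2)$ scaled copies of each item and count the copies above a threshold. As in \cite{JLL20}, the oracle lets us drop most light items. What remains has small $\ell_2$ norm, so a count-sketch \cite{CCF04} of the size we want finds the large copies, though only to roughly constant relative error.

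That much error is harmless if it is unbiased. Rounding the start of the window to a histogram checkpoint creates bias, and making this bias small is what costs $\eps^{-p}$. We instead sketch pairs of an item and a dyadic time interval, as one does for range queries \cite{CM05}. This gives unbiased estimates for every window, and hence for every decay function by the decomposition of Cohen and Strauss \cite{CS03}. A histogram is needed only for the $\ell_2$ norm, to constant accuracy and without the oracle. We then replace the threshold by a polynomial and evaluate it on independent estimates, in the spirit of Ganguly's Taylor estimator \cite{Gan15}. A different way to remove bias from precision sampling appears in \cite{WXZ26}.

The remaining difficulty is specific to time decay. An item that is heavy in the window stops being heavy in the current suffix as its occurrences run out, so the oracle does not flag its last updates. Losing them is too costly, and so is remembering all $\tO(\sqrt n)$ flagged items. In a window, however, any copy that matters receives half of its mass \emph{before} its first unflagged update. A second sketch can therefore notice the copy in time and keep the rest of its updates, much as sample-and-hold algorithms do \cite{EV02,BGL18}. Under general decay the unflagged updates can come first. Our second lower bound exploits exactly this.

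\section{Preliminaries}

\paragraph{The time-decay and sliding-window models.}
Fix a real constant $p>2$. The stream has length $m\le M$, where $M=\poly(n)$ is a known power of two. Our algorithms are not given $m$ in advance. We assume $1/M\le\eps\le1/2$, since for smaller $\eps$ we can afford to store the stream. Let $x^{s:t}$ be the frequency vector of $\sigma_s,\dots,\sigma_t$.

A \emph{decay function} is a non-increasing $w:\mathbb N\to[0,1]$ with $w(1)=1$. The update at position $t$ has \emph{age} $m-t+1$, and the decayed vector is $x^w_i=\sum_{t:\sigma_t=i}w(m-t+1)$. A window of size $W$ is the case $w(\tau)=\mathbf 1\{\tau\le W\}$. As observed in \cite{CS03},
\begin{equation}\label{eq:mix}
x^w=\sum_{s=1}^m\lambda_s\,x^{s:m},\qquad \lambda_1=w(m),\quad \lambda_s=w(m-s+1)-w(m-s+2)\ge0\quad(s\ge2).
\end{equation}
Note that $1\le\norm{x^w}_p\le M$. As in Algorithm~1 of \cite{NPW26}, the estimate is produced at time $m$, where the oracle's suffixes end. Corollary~\ref{cor:other} treats estimates at all times.

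``With high probability'' means with probability at least $1-n^{-c}$, for a constant $c$ of our choice. Inequalities between vectors are coordinatewise.

\paragraph{The learning-augmented framework.}
Let $\theta_0=n^{-1/(2p)}$. Item $i$ is \emph{heavy} in a nonzero vector $x$ if $x_i\ge\theta_0\norm{x}_p$, that is, if $x_i^p\ge F_p(x)/\sqrt n$.

\begin{definition}[Suffix-compatible oracles \cite{NPW26}]
A \emph{deterministic} suffix-compatible oracle is the table of bits $\cO(i,s)$, for $i\in[n]$ and $s\in[m]$, that says whether $i$ is heavy in $x^{s:m}$. A \emph{stochastic} oracle with error $\delta$ is a random table in which each bit is wrong with probability at most $\delta$.
\end{definition}

The stream and the table are fixed before the algorithm tosses its coins, so repeating a query gives nothing new. The definition in \cite{NPW26} also makes errors independent across items, which we never use, and leaves open how they are related across suffixes. We say that the oracle has \emph{independent errors} if, for each $i$, the bits $\cO(i,1),\dots,\cO(i,m)$ are independent.

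A query $(i,s)$ is \emph{causal} if it is made after $\sigma_s$ has arrived. An algorithm with \emph{unrestricted} queries may ask about any $(i,s)$ at any time, and is told if $s>m$.

\paragraph{Nested vectors.}
The suffixes of a stream are nested, and we use this through the following lemma.

\begin{lemma}\label{lem:chain}
Let $v^1\ge v^2\ge\dots\ge0$ be vectors of dimension $\poly(n)$ whose nonzero entries lie in $[1,\poly(n)]$. The following hold with $L=O(\log n)$.
\begin{enumerate}[label=(\roman*),noitemsep]
\item For the $\ell_2$ and $\ell_p$ norms and all $\lambda_s\ge0$, we have $\sum_s\lambda_s\norm{v^s}\le L\,\norm{\sum_s\lambda_sv^s}$.
\item For $\theta>0$, at most $L(2/\theta)^p$ coordinates $i$ satisfy $v^s_i\ge\theta\norm{v^s}_p>0$ for some $s$.
\end{enumerate}
\end{lemma}
\begin{proof}
Group the nonzero vectors by $\lfloor\log_2\norm{v^s}\rfloor$. There are at most $L/2$ groups. If $v$ is the smallest vector of a group $G$, then $\sum_{s\in G}\lambda_s\norm{v^s}\le2\norm{\sum_{s\in G}\lambda_sv}\le2\norm{\sum_s\lambda_sv^s}$. Summing over groups gives (i). If $v$ is the largest vector of $G$, every coordinate counted in (ii) for some $s\in G$ has $v_i\ge\theta\norm{v}_p/2$. At most $(2/\theta)^p$ coordinates do.
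\end{proof}

\section{Algorithm and Analysis for Sliding Windows}\label{sec:window}

We first reduce moment estimation to the task of deciding which updates to keep. The reduction does not use the oracle and works for every decay function, so we will use it again in Section~\ref{sec:decay}.

\subsection{The filtering framework}

A \emph{weighted stream} is a sequence $u_1,u_2,\dots$ of at most $M$ nonnegative vectors of dimension $\poly(n)$, whose nonzero entries lie in $[1,\poly(n)]$ and have $O(\log n)$ binary digits. Write $u^{s:t}=u_s+\dots+u_t$.

\begin{lemma}[Unbiased count-sketch under decay]\label{lem:sketch}
For $B\ge1$, there is a sketch of a weighted stream that uses $\tO(B)$ bits and two independent random seeds. With high probability over the first seed, the following hold at every time $t$.
\begin{enumerate}[label=(\roman*)]
\item For each $s\le t$, the sketch returns $\nu(s,t)$ with $\norm{u^{s:t}}_2\le\nu(s,t)\le6\norm{u^{s:t}}_2$.
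\item Given a decay function $w$, let $y=\sum_{s\le t}w(t-s+1)u_s$. For each coordinate $a$, the sketch returns an estimate $X_a$ such that, over the second seed,
\[
\E X_a=y_a,\qquad \Var X_a\le\frac{\norm{y}_2^2}{B},\qquad 0\le\Cov(X_a,X_{a'})\le\frac{y_ay_{a'}}{B}\quad(a\ne a').
\]
\end{enumerate}
\end{lemma}
\begin{proof}
\emph{Blocks.} This step is a smooth histogram \cite{BO07} for $\ell_2$. The first seed defines a linear sketch \cite{AMS99} with $O(\log n)$ rows. With high probability, its estimates satisfy $\norm{u^{s:t}}_2\le E(s,t)\le2\norm{u^{s:t}}_2$ for all intervals $[s,t]$ at once. Assume this holds.

We partition $[1,t]$ into blocks and store the sketch of each block. Each time step adds a singleton block. Then, while two adjacent blocks have a union $[c,c')$ with $c'\le t$ and $E(c,c'-1)\le E(c',t)$, we merge them.

A merged block $[c,c')$ satisfies $\norm{u^{c:c'-1}}_2\le2\norm{u^{c':t}}_2$ at the time of the merge and at all later times. So if $c(s)$ is the start of the block containing $s$, then
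\begin{equation}\label{eq:block}
\norm{u^{s:t}}_2\le\norm{u^{c(s):t}}_2\le3\norm{u^{s:t}}_2 .
\end{equation}
Thus $\nu(s,t)=E(c(s),t)$ satisfies (i). When no merge applies, any two adjacent blocks with union $[c,c')$ and $c'\le t$ have $\norm{u^{c:c'-1}}_2>\frac12\norm{u^{c':t}}_2$. By nonnegativity, $\norm{u^{c:t}}_2^2>\frac54\norm{u^{c':t}}_2^2$. Hence there are $O(\log n)$ blocks.

\emph{Lifting.} The dyadic subintervals of $[M]$ form $\ell=1+\log_2M$ levels. Define a vector $\Lambda^s$, indexed by pairs of a coordinate $a$ and a dyadic interval $I$, by
\[
\Lambda^s_{a,I}=\sum_{\tau\in I\cap[c(s),t]}(u_\tau)_a .
\]
Each level partitions time, so nonnegativity and \eqref{eq:block} give $\norm{\Lambda^s}_2^2\le9\ell\norm{u^{s:t}}_2^2$. Partition $[s,t]$ into at most $2\ell$ dyadic intervals $I$, and let $e^{a,s}$ be the indicator vector of the corresponding pairs $(a,I)$. Then $\ip{e^{a,s}}{\Lambda^{s'}}\le u_a^{s:t}$ for all $s'$, with equality for $s'=s$.

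The second seed defines a count-sketch matrix $S$ on the pairs $(a,I)$. It hashes them pairwise independently to $B'\ge36\ell^2L^2B$ buckets, with four-wise independent signs. The lift is additive over time steps, so storing one vector of length $B'$ per block lets us form each $S\Lambda^s$. This takes $\tO(B)$ bits. Write $y=\sum_s\lambda_su^{s:t}$ as in \eqref{eq:mix}, and return
\[
X_a=\sum_s\lambda_s\ip{Se^{a,s}}{S\Lambda^s}.
\]

\emph{Moments.} For nonnegative vectors $e,e',\Lambda,\Lambda'$, expanding in the signs gives $\E\ip{Se}{S\Lambda}=\ip{e}{\Lambda}$ and
\begin{align*}
0\le\Cov\bigl(\ip{Se}{S\Lambda},\ip{Se'}{S\Lambda'}\bigr)
&=\frac1{B'}\sum_{\alpha\ne\beta}e_\alpha\Lambda_\beta\,(e'_\alpha\Lambda'_\beta+e'_\beta\Lambda'_\alpha)\\
&\le\frac{\ip{e}{e'}\ip{\Lambda}{\Lambda'}+\ip{e}{\Lambda'}\ip{e'}{\Lambda}}{B'} .
\end{align*}
Hence $\E X_a=y_a$. For $a\ne a'$ we have $\ip{e^{a,s}}{e^{a',s'}}=0$, and summing over $s,s'$ bounds the covariance by $y_ay_{a'}/B'$. Finally, $\ip{Se^{a,s}}{S\Lambda^s}$ has variance at most $2\norm{e^{a,s}}_2^2\norm{\Lambda^s}_2^2/B'\le36\ell^2\norm{u^{s:t}}_2^2/B'$. By the triangle inequality and Lemma~\ref{lem:chain}(i), the standard deviation of $X_a$ is at most $6\ell L\norm{y}_2/\sqrt{B'}\le\norm{y}_2/\sqrt B$.
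\end{proof}

We can run $O(\log n)$ independent second seeds with the same first seed. By Chebyshev's inequality and a Chernoff bound, the median $\tilde y_a$ of their estimates satisfies
\begin{equation}\label{eq:median}
|\tilde y_a-y_a|\le2\norm{y}_2/\sqrt B
\end{equation}
with high probability, simultaneously for any $\poly(n)$ queries fixed independently of these seeds.

\paragraph{The scaled stream.}
Let $k=\lceil C/\eps^2\rceil$ for a large constant $C$. The \emph{copies} of item $i$ are the pairs $a=(i,j)$ with $j\in[k]$. When $a$ and $i$ appear together, $a$ is a copy of $i$. Let $Q\ge(p+1)nk$ be a power of two of size $\poly(n)$. Draw pairwise independent $U_a$ uniformly from $\{1/Q,2/Q,\dots,1\}$, and set $\rho_a=\lfloor QU_a^{-1/p}\rfloor/Q\ge1$. For $r\ge1$,
\begin{equation}\label{eq:tail}
r^{-p}-\frac1{nk}\le\Bigl(r+\frac1Q\Bigr)^{-p}-\frac1Q\le\Pr[\rho_a>r]\le r^{-p}.
\end{equation}
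The \emph{scaled stream} replaces each update to $i$ by $k$ simultaneous increments, one of size $\rho_a$ to each copy $a$ of $i$.

The upper bound in \eqref{eq:tail} gives $\E[\rho_a^2\mathbf 1\{\rho_a\ge r\}]\le\frac p{p-2}r^{2-p}$ for every $r>0$, and in particular $\E\rho_a^2\le\frac p{p-2}$. For $H\subseteq[n]$, let $A(H,r)$ be the set of copies $a$ with $i\in H$ or $\rho_a\ge r$. For fixed $H$ and $x$, H\"older's inequality gives
\begin{equation}\label{eq:energy}
\E\sum_{a\in A(H,r)}\rho_a^2x_i^2\le\frac{pk}{p-2}\Bigl(|H|^{1-2/p}+(n/r^p)^{1-2/p}\Bigr)\norm{x}_p^2 .
\end{equation}

A \emph{filter} is a streaming procedure that keeps or discards each increment of the scaled stream when it arrives.

\begin{definition}[Good filters]
Fix $x=x^w$, a vector $0\le x'\le x$, and numbers $T\ge4\norm{x}_p$ and $R\ge1$. Let $y$ be the $w$-decayed vector of the kept increments. The filter is \emph{$(x',T,R)$-good} if, with probability at least $9/10$ over $\rho$ and its own coins, both of the following hold.
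\begin{enumerate}[label=(G\arabic*),noitemsep,leftmargin=40pt]
\item $y_a\ge\rho_ax'_i$ for every copy $a$ with $\rho_ax'_i>T/4$.
\item $\norm{y}_2^2\le kRT^2$.
\end{enumerate}
\end{definition}

\begin{lemma}[From filters to moments]\label{lem:framework}
Suppose that for each power of two $T\in[4,4M]$ we have a filter that uses $\tO(R/\eps^2)$ bits. Then there is an algorithm that uses $\tO(R/\eps^2)$ bits, receives $w$ at the end of the stream, and has the following guarantee. Let $x=x^w$, and suppose there is $0\le x'\le x$ with $F_p(x')\ge(1-\eps)F_p(x)$ such that the filter for each $T\ge4\norm{x}_p$ is $(x',T,R)$-good. Then with high probability the output is a $(1\pm2\eps)$-approximation of $F_p(x)$.
\end{lemma}
\begin{proof}
Let $\eta=\eps\,16^{-p}/2$. We first fix $T\ge4\norm{x}_p$ and construct $\widehat F_T$ such that, with probability at least $3/4$,
\begin{equation}\label{eq:onescale}
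F_p(x')-\eta T^p\le\widehat F_T\le F_p(x)+\eta T^p .
\end{equation}

\emph{A soft threshold.} Let $D$ be the least odd integer with $D\ge8\ln(nk)$. Let $\Maj:\mathbb R^D\to\mathbb R$ be the multilinear extension of the majority function on $\{0,1\}^D$. For $z\in[0,1]$, put
\[
P(z)=\Maj(z,\dots,z)=\Pr[\mathrm{Bin}(D,z)>D/2].
\]
Define $g(z)$ to be $0$ for $z\le1/4$, to be $P(z)$ for $1/4<z<3/4$, and to be $1$ for $z\ge3/4$. Then $g$ is non-decreasing, and Hoeffding's inequality gives $|P-g|\le e^{-D/8}\le1/(nk)$ on $[0,1]$. Let $c_g=\int_0^\infty g(z^{-1/p})\,dz$, which lies in $[1,4^p]$.

Fix $0\le v\le x$. Since $v_i\le T/4$, a change of variables gives $\int_0^1g(v_iz^{-1/p}/T)\,dz=c_g(v_i/T)^p$. As $g$ is monotone with values in $[0,1]$, \eqref{eq:tail} shows that $\E g(\rho_av_i/T)$ is within $1/(nk)$ of this integral. So $Z_v=\sum_ag(\rho_av_i/T)$ has mean within $1$ of $c_gkF_p(v)/T^p\le k$. By pairwise independence, its variance is at most its mean.

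Let $Z=\sum_ag(y_a/T)$. We always have $y_a\le\rho_ax_i$, so (G1) implies $Z_{x'}\le Z\le Z_x$. By Chebyshev's inequality, with probability at least $0.88$ we have (G1), (G2) and
\begin{equation}\label{eq:ideal}
c_gkF_p(x')/T^p-O(\sqrt k)\le Z\le c_gkF_p(x)/T^p+O(\sqrt k).
\end{equation}

\emph{Estimating $Z$.} Feed the kept increments to Lemma~\ref{lem:sketch} with $B=1024DkR$ and fresh seeds. By (G2) and \eqref{eq:median}, with high probability $|\tilde y_a-y_a|\le T/16$ for all $a$. Use $D$ further second seeds to get estimates $X_a^1,\dots,X_a^D$. Define
\[
\cC=\{a:T/8\le\tilde y_a\le7T/8\},\qquad Y_a=\Maj(X^1_a/T,\dots,X^D_a/T),
\]
\[
\widehat Z=|\{a:\tilde y_a>7T/8\}|+\sum_{a\in\cC}Y_a .
\]
Each $a\notin\cC$ contributes exactly $g(y_a/T)$ to $\widehat Z$. Each $a\in\cC$ has $T/16\le y_a\le T$. The expected number of copies with $\rho_ax_i\ge T/16$ is at most $k\,16^pF_p(x)/T^p\le4^pk$. So $|\cC|\le100\cdot4^pk$, except with probability $0.01$.

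Condition on these events and on all randomness other than the last $D$ seeds. For $a\in\cC$, multilinearity gives $\E Y_a=P(y_a/T)$. Therefore $|\E\widehat Z-Z|\le1$. For the variance, expand around the mean:
\[
Y_a=\sum_{J\subseteq[D]}m_{a,J}\prod_{l\in J}\frac{X_a^l-y_a}{T},\qquad m_{a,J}=(\partial_J\Maj)(y_a/T,\dots,y_a/T).
\]
The coefficient $m_{a,J}$ is a signed sum of $2^{|J|}$ values of $\Maj$ on $[0,1]^D$, so $|m_{a,J}|\le2^{|J|}$. For $a,a'\in\cC$, let $\gamma=\Cov(X^1_a,X^1_{a'})/T^2\ge0$. Lemma~\ref{lem:sketch} gives $\gamma\le1/(4D)$ if $a=a'$, and $\gamma\le1/(4Dk)$ otherwise. Since the $D$ seeds are independent,
\[
\Cov(Y_a,Y_{a'})=\sum_{J\ne\emptyset}m_{a,J}\,m_{a',J}\,\gamma^{|J|}\le(1+4\gamma)^D-1\le8\gamma D .
\]
Hence $\Var\widehat Z\le2|\cC|+2|\cC|^2/k=O(k)$, and $|\widehat Z-Z|=O(\sqrt k)$ with probability at least $0.99$. The hidden constants here and in \eqref{eq:ideal} depend only on $p$. So $\widehat F_T=\widehat Z\,T^p/(c_gk)$ satisfies \eqref{eq:onescale} when $C$ is large enough. It can be computed from the sketches one copy at a time.

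\emph{Choosing $T$.} For each $T$, replace $\widehat F_T$ by the median of $O(\log n)$ independent repetitions, each with its own $\rho$. Then with high probability \eqref{eq:onescale} holds for all $T\ge4\norm{x}_p$. Output $\widehat F_T$ for the largest $T$ such that $\widehat F_T\ge(T/16)^p$.

The power of two in $[4\norm{x}_p,8\norm{x}_p)$ passes this test, because for it $\widehat F_T\ge\frac12(T/8)^p-\frac14(T/16)^p$. So the selected $T$ is at least $4\norm{x}_p$ and satisfies \eqref{eq:onescale}. It follows that $F_p(x)\ge\frac34(T/16)^p$, and thus $\eta T^p\le\eps F_p(x)$. The output therefore lies between $(1-2\eps)F_p(x)$ and $(1+\eps)F_p(x)$.
\end{proof}

\subsection{\texorpdfstring{$F_p$}{Fp} estimation with one query per update}

We can now state our main results.

\begin{theorem}[Sliding windows with a deterministic oracle]\label{thm:window}
Let $p>2$. There is a one-pass algorithm that uses $\tO(n^{1/2-1/p}/\eps^2)$ bits and, at each time $t$, makes the single query $(\sigma_t,t)$ to a deterministic suffix-compatible oracle. With high probability, it returns a $(1\pm\eps)$-approximation of $F_p(x^{m-W+1:m})$ for every $W\in[m]$.
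\end{theorem}

\begin{theorem}[Sliding windows with a stochastic oracle]\label{thm:noisy}
Let $p>2$, and let the oracle have error $\delta$.
\begin{enumerate}[label=(\alph*)]
\item If the errors are independent and $\delta<1/2$ is a constant, the guarantee and space bound of Theorem~\ref{thm:window} hold with $O(\log n)$ causal queries per update.
\item If the errors are arbitrarily correlated and $\delta\le\eps/(400p)$, then one causal query per update and
\[
\tO\Bigl(\frac{n^{1/2-1/p}+\delta\,n^{1-2/p}}{\eps^2}\Bigr)
\]
bits give a $(1\pm\eps)$-approximation for any fixed window with probability at least $99/100$. For larger $\delta$, $\tO(n^{1-2/p}/\eps^2)$ bits suffice without the oracle.
\end{enumerate}
\end{theorem}

Both bounds in (b) are $\tO(n^{1/2-1/p}/\eps^2+\delta n^{1-2/p}/\eps^3)$ in their ranges. So (b) improves Theorem~2 of \cite{NPW26} for every $\delta$, with no added assumption on the oracle.

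The algorithm uses the oracle only to attach a bit $b_t$ to each update. These bits should have the following properties.

\begin{definition}[Valid labels]
Labels $b_1,\dots,b_m\in\{0,1\}$ are \emph{$(K,\theta)$-valid} if the set $\{\sigma_t:b_t=1\}$ has at most $K$ items, and $b_t=0$ implies $x^{t:m}_{\sigma_t}\le\theta\norm{x^{t:m}}_p$.
\end{definition}

For a deterministic oracle, let $d=1$. For independent errors with constant $\delta<1/2$, let $d=O(\log n)$ be a large enough odd integer. For $d\le t\le m$, let $\cO'(i,t)$ be the majority of the answers $\cO(i,s)$ with $t-d<s\le t$.

\begin{lemma}\label{lem:labels}
For either kind of oracle, the following hold with high probability, and with certainty if the oracle is deterministic.
\begin{enumerate}[label=(\roman*),noitemsep]
\item The set $H_0=\{i:\cO'(i,t)=1\text{ for some }t\}$ has size $O(\sqrt n\log n)$.
\item If $\cO'(i,t)=0$, then $x_i^{t:m}\le d\theta_0\norm{x^{t:m}}_p$.
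\end{enumerate}
Hence the labels $b_t=\cO'(\sigma_t,t)$, with $b_t=1$ for $t<d$, are $(O(\sqrt n\log n),d\theta_0)$-valid.
\end{lemma}
\begin{proof}
By Hoeffding's inequality and a union bound, fewer than half of the answers in each vote are wrong. So $\cO'(i,t)$ is the correct answer to $(i,s)$ for some $s\in(t-d,t]$. If it is $1$, then $i$ is heavy in some suffix, and Lemma~\ref{lem:chain}(ii) gives (i). If it is $0$, then
\[
x_i^{t:m}\le x_i^{s:m}<\theta_0\bigl(\norm{x^{t:m}}_p+d-1\bigr)\le d\theta_0\norm{x^{t:m}}_p .\qedhere
\]
\end{proof}

\begin{algorithm}[The sliding-window filter]\label{alg:filter}
\textbf{Input:} a labeled stream and parameters $T,\theta,R$.

Let $r=1/(2\theta)$ and $\Delta=C_1\sqrt{kR}\,T$, where $C_1$ is a large constant. For each time $t$:
\begin{enumerate}[noitemsep]
\item Call the increment to a copy $a$ of $\sigma_t$ \emph{basic} if $b_t=1$ or $\rho_a\ge r$. Let $u_t$ be the vector of basic increments.
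\item Add $u_t$ to a sketch from Lemma~\ref{lem:sketch} with $B=(384\Delta/T)^2$. Write $\tilde u_a^{s:t}$ for its median estimate of $u_a^{s:t}$.
\item Say that $a$ is \emph{held} at time $t$ if some $s\le t$ has $\nu(s,t)\le6\Delta$ and $\tilde u_a^{s:t}\ge3T/32$. Call $(s,t)$ a \emph{witness} for $a$.
\item Keep the increment to $a$ if it is basic or if $a$ is held at time $t$.
\end{enumerate}
\end{algorithm}

The filter uses $\tO(R/\eps^2)$ bits and does not depend on the window. We analyze it for labels that are only close to valid.

\begin{lemma}\label{lem:filter}
Let $x=x^{s^*:m}$ and $T\ge4\norm{x}_p$. Run Algorithm~\ref{alg:filter} on fixed labels $b$, and let $b^*$ be $(K,\theta)$-valid labels. Among the updates to $i$ in $[s^*,m]$, let $f_i^+$ count those with $b_t>b_t^*$, and let $f_i^-$ count those with $b_t<b_t^*$. If
\[
R\ge(K+\theta^pn)^{1-2/p}+\norm{f^+}_2^2/\norm{x}_p^2 ,
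\]
then the filter is $(x-f^-,\,T,\,O(R))$-good.
\end{lemma}
\begin{proof}
Let $H=\{\sigma_t:b^*_t=1\}$ and $A=A(H,r)$. Define $z_a=\rho_ax_i$ for $a\in A$, and $z_a=\rho_af_i^+$ for $a\notin A$. Then $u^{s^*:m}\le z$. By \eqref{eq:energy} and $\E\rho_a^2=O(1)$, we have $\E\norm{z}_2^2=O(kRT^2)$. So for large $C_1$, with probability at least $0.95$,
\[
\norm{u^{s^*:m}}_2\le\norm{z}_2\le\Delta .
\]
The stream $u$ does not depend on the seeds of its sketch. So with high probability all the values $\nu(s,t)$ satisfy Lemma~\ref{lem:sketch}(i), and by \eqref{eq:median}, $|\tilde u_a^{s:t}-u_a^{s:t}|\le T/32$ whenever $\nu(s,t)\le6\Delta$. Assume all of this.

\emph{Proof of (G1).} Suppose $\rho_a(x_i-f_i^-)>T/4$. We show that at most $f_i^-$ increments to $a$ are discarded in the window. This is clear if $\rho_a\ge r$, or if every update to $i$ in the window has $b^*_t=1$.

Otherwise, let $t_0$ be the first update to $i$ in the window with $b^*_{t_0}=0$. By validity, $\rho_ax_i^{t_0:m}\le r\theta\norm{x}_p\le T/8$. All earlier updates to $i$ in the window have $b_t^*=1$, so all but at most $f_i^-$ of them are basic. Thus for every $t\ge t_0$,
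\[
u_a^{s^*:t}\ge\rho_a\bigl(x_i-x_i^{t_0:m}-f_i^-\bigr)>T/8 .
\]
Also $\nu(s^*,t)\le6\Delta$. Hence $(s^*,t)$ is a witness for $a$, and every increment to $a$ from $t_0$ onward is kept.

\emph{Proof of (G2).} Let $V$ be the set of copies held at some time in $[s^*,m]$. If $V$ is nonempty, take a witness $(s_1,t_1)$ with $t_1\ge s^*$ and with $s_1$ as small as possible. The intervals $[s_1,t_1]$ and $[s^*,m]$ cover $[s_1,m]$, so $\norm{u^{s_1:m}}_2\le7\Delta$. Every $a\in V$ has a witness inside $[s_1,m]$, and therefore $u_a^{s_1:m}\ge T/16$. It follows that $|V|\le(112\Delta/T)^2$.

If $a\in A$ or $a\notin V$, then $y_a\le z_a$. If $a\in V\setminus A$, then $i\notin H$. Validity at the first update to $i$ in the window, if there is one, gives $x_i\le\theta\norm{x}_p$. So $y_a\le r\theta\norm{x}_p\le T/8$. Altogether,
\[
\norm{y}_2^2\le\norm{z}_2^2+|V|\,T^2/64\le197\Delta^2=O(kRT^2).\qedhere
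\]
\end{proof}

\begin{proof}[\textbf{Completing the proofs of Theorems~\ref{thm:window} and~\ref{thm:noisy}}]
For Theorems~\ref{thm:window} and~\ref{thm:noisy}(a), let $b=b^*$ be the labels of Lemma~\ref{lem:labels}. All filters share these labels, so each update costs at most $d$ queries. We have $f^+=f^-=0$ and $K+\theta^pn=\tO(\sqrt n)$. So Lemma~\ref{lem:filter} applies with $R=\tO(n^{1/2-1/p})$. Apply Lemma~\ref{lem:framework} with accuracy $\eps/2$, and take a union bound over the windows.

For Theorem~\ref{thm:noisy}(b), let $b_t=\cO(\sigma_t,t)$ and let $b_t^*$ be the correct answer to that query. By Lemma~\ref{lem:labels}, $b^*$ is $(O(\sqrt n\log n),\theta_0)$-valid. Since $f_i^\pm\le x_i$ and $\E f_i^\pm\le\delta x_i$,
\begin{gather*}
\E\norm{f^+}_2^2\le\delta\norm{x}_2^2\le\delta n^{1-2/p}\norm{x}_p^2,\\
\E\bigl[F_p(x)-F_p(x-f^-)\bigr]\le p\sum_ix_i^{p-1}\,\E f_i^-\le p\delta F_p(x).
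\end{gather*}
Let $\delta\le\eps/(400p)$. By Markov's inequality, except with probability $1/400+1/200$, we have $\norm{f^+}_2^2\le400\delta n^{1-2/p}\norm{x}_p^2$ and $F_p(x-f^-)\ge(1-\eps/2)F_p(x)$. Fix such a table of answers. Now apply Lemmas~\ref{lem:filter} and~\ref{lem:framework} with accuracy $\eps/2$ and $R=\tO(n^{1/2-1/p}+\delta n^{1-2/p})$. For larger $\delta$, label every update $1$. These labels are $(n,\theta_0)$-valid, so $R=O(n^{1-2/p})$ suffices.
\end{proof}

\section{Algorithms and Analysis for Arbitrary Decay Functions}\label{sec:decay}

For general decay we keep only the basic increments. The cost then depends on how much of a heavy item can carry the label $0$.

\begin{lemma}\label{lem:plain}
Fix a labeled stream. Let $x=x^w$, and let $v$ be the $w$-decayed vector of the updates labeled $0$. Suppose at most $K$ items have an update of positive weight labeled $1$. In each case below, an algorithm that knows $K$ and $\vartheta$, and receives $w$ at the end, can $(1\pm\eps)$-approximate $F_p(x)$ with high probability.
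\begin{enumerate}[label=(\roman*)]
\item If $v_i=0$ whenever $x_i>\vartheta\norm{x}_p$, it uses $\tO((K+\vartheta^pn)^{1-2/p}/\eps^2)$ bits.
\item If $\norm{v}_\infty\le\vartheta\norm{x}_p$, it uses $\tO(K^{1-2/p}/\eps^2+(\vartheta^pn)^{1-2/p}/\eps^p)$ bits.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\beta=1$ in case (i) and $\beta=\eps/p$ in case (ii), and put $r=\beta/\vartheta$. Keep an increment to $a$ if its label is $1$ or $\rho_a\ge r$. Let $T\ge4\norm{x}_p$. By \eqref{eq:energy} and Markov's inequality, (G2) holds with probability at least $9/10$ for
\[
R=O\bigl(K^{1-2/p}+(\vartheta^pn)^{1-2/p}\beta^{2-p}\bigr).
\]
For (G1), we only need to consider copies with $\rho_a<r$ and $\rho_ax_i>T/4\ge\norm{x}_p$. They have $y_a=\rho_a(x_i-v_i)$. In case (i), $x_i>\vartheta\norm{x}_p$, so $v_i=0$ and we take $x'=x$. In case (ii), $\rho_av_i\le\beta\norm{x}_p\le\beta\rho_ax_i$. We take $x'=(1-\beta)x$, which has $F_p(x')\ge(1-\eps)F_p(x)$. Apply Lemma~\ref{lem:framework} and halve $\eps$.
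\end{proof}

\begin{theorem}[Arbitrary decay]\label{thm:decay}
Let $p>2$. Let the suffix-compatible oracle be deterministic, or have independent errors with constant $\delta<1/2$. There are one-pass algorithms that receive any fixed decay function $w$ at the end of the stream and $(1\pm\eps)$-approximate $F_p(x^w)$ with high probability, using
\begin{enumerate}[label=(\alph*),noitemsep]
\item $\tO(n^{1/2-1/p}/\eps^p)$ bits and causal queries, one per update for the deterministic oracle and $O(\log n)$ per update otherwise;
\item $\tO(n^{1/2-1/p}/\eps^2)$ bits and unrestricted queries.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $\vartheta=Ld\theta_0$, so that $\vartheta^pn=\tO(\sqrt n)$.

(a) Use the labels of Lemma~\ref{lem:labels}. Let $v_i^s$ count the updates to $i$ in $[s,m]$ that are labeled $0$. If $t$ is the first of them, then $v^s_i\le x_i^{t:m}\le d\theta_0\norm{x^{s:m}}_p$. By \eqref{eq:mix} and Lemma~\ref{lem:chain}(i),
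\[
v_i=\sum_s\lambda_sv_i^s\le d\theta_0\sum_s\lambda_s\norm{x^{s:m}}_p\le\vartheta\norm{x^w}_p .
\]
Apply Lemma~\ref{lem:plain}(ii) with $K=O(\sqrt n\log n)$.

(b) Let $H=H_0\cup\{\sigma_t:t<d\}$, and label an update $1$ exactly when its item lies in $H$. We do not store $H$. We store the first $d-1$ updates, and test whether $i\in H_0$ by evaluating $\cO'(i,t)$ for every $t$, which takes $\tO(m)$ queries.

If $i\notin H$, then $x_i^{s:m}\le d\theta_0\norm{x^{s:m}}_p$ for all $s$. For $s\ge d$ this is Lemma~\ref{lem:labels}(ii), and for $s<d$ it follows because $i$ does not occur before time $d$. Summing as in (a) gives $x_i^w\le\vartheta\norm{x^w}_p$. If $i\in H$, then $v_i=0$. Apply Lemma~\ref{lem:plain}(i).
\end{proof}

The same lemma handles two other natural kinds of advice.

\begin{corollary}\label{cor:other}
In each setting below, $\tO(n^{1/2-1/p}/\eps^2)$ bits give $(1\pm\eps)$-approximations with high probability.
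\begin{enumerate}[label=(\alph*),noitemsep]
\item The goal is $F_p(x^w)$, and each update is labeled by whether its item is heavy in $x^w$.
\item The goal is $F_p(x^{t-W+1:t})$ at every time $t\ge W$, and each update is labeled by whether its item is heavy in some window of size $W$ that contains the update.
\end{enumerate}
\end{corollary}
\begin{proof}
Apply Lemma~\ref{lem:plain}(i) with $\vartheta=\theta_0$. In (a), $K\le\sqrt n$. In (b), fix a window $J$. Every update in $J$ to an item that is heavy in $J$ is labeled $1$. Conversely, an item labeled $1$ in $J$ is heavy in a window $[s,s']$ that contains an endpoint $c$ of $J$. At least half of its count there lies in $x^{s:c}$ or in $x^{c+1:s'}$, where it is at least $\theta_0/2$ times the $\ell_p$ norm. These vectors form four nested families, so $K=O(\sqrt n\log n)$ by Lemma~\ref{lem:chain}(ii). Take a union bound over $J$.
\end{proof}

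Section~4 of \cite{NPW26} states the bound $\tO(n^{1/2-1/p}/\eps^{2+4/p})$ for polynomial and exponential decay, given a heavy-hitter oracle for the stream. If that oracle describes the decayed vector, or is a suffix-compatible oracle with unrestricted queries, then Corollary~\ref{cor:other}(a) and Theorem~\ref{thm:decay}(b) lower the exponent of $1/\eps$ to $2$. With only causal queries about unweighted suffixes, Theorem~\ref{thm:lb-decay} below rules out the exponent $2+4/p$ for polynomial decay whenever $p>1+\sqrt5$.

\section{Lower Bounds for Suffix-compatible Oracles}

A suffix-compatible oracle reveals more than an oracle for the whole stream. For example, on a stream with $F_p\le\sqrt n$ it reveals the last occurrence of every item. So our hard instances must let each player in a communication game work out the oracle's answers alone.

We use a form of multiparty disjointness \cite{BJKS04} in which the common element is held by about half of the players, as in \cite{KPW21}. A referee knows the candidate element and appends many copies of it, as in \cite{WZ21a}. There are $q$ players, who hold subsets of $[N]$. Under the distribution $\cD$, each $j\in[N]$ independently picks a uniformly random player, and is given to that player with probability $1/2$ and to nobody otherwise. The distributions $\cD_j^0$ and $\cD_j^1$ agree with $\cD$ outside $j$. Under $\cD^0_j$, nobody gets $j$. Under $\cD_j^1$, each player gets $j$ independently with probability $1/2$.

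\begin{lemma}\label{lem:comm}
Consider a blackboard protocol with public coins. Suppose that for every $j$, a referee who sees $j$, the coins and the transcript accepts with probability at least $1/4$ higher under $\cD_j^1$ than under $\cD_j^0$. Then the protocol communicates $\Omega(N/q)$ bits.
\end{lemma}

We prove this version in Appendix~\ref{app:comm}. In both reductions below, the players run an $S$-bit algorithm in turn, and each writes down its state and $O(\log n)$ further bits. Let $\xi$ be the number of players who hold $j$. The referee will accept with probability at most $1/3$ if $\xi=0$, and at least $2/3$ if $\xi\ge q/4$. For $q\ge20$, Hoeffding's inequality gives $\Pr[\xi\ge q/4]\ge0.9$ under $\cD_j^1$. Since $0.9\cdot\frac23-\frac13>\frac14$, Lemma~\ref{lem:comm} yields
\begin{equation}\label{eq:lb}
S+O(\log n)=\Omega(N/q^2).
\end{equation}
Throughout this section, $n$ is large and $\eps_0>0$ is a small enough constant.

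\subsection{Sliding windows with unrestricted queries}

\begin{theorem}\label{thm:lb-window}
Let $p>2$ and $n^{-1/(2p)}\le\eps\le\eps_0$. A one-pass algorithm that $(1\pm\eps)$-approximates $F_p$ on a sliding window with probability $2/3$ needs $\Omega(n^{1/2-1/p}/\eps^2)$ bits. This holds even if it knows $m$ and $W$ and makes unrestricted queries to a deterministic suffix-compatible oracle.
\end{theorem}
\begin{proof}
Let $C_2=3\cdot2^p+3^p$, and set
\[
N=\lfloor\sqrt n/(2C_2)\rfloor,\qquad h=\lceil N^{1/p}\rceil,\qquad q=\lceil12C_2\eps h\rceil+20 .
\]
Then $q\le h$. Also $q=O(\eps h)$, because $\eps h=\Omega(1)$. The stream has length $m=W=5N+h$ and consists of four parts:
\begin{enumerate}[noitemsep]
\item the players' sets in turn, of total size $n_1\le N+q\le2N$;
\item the items $N+1,\dots,3N-n_1$;
\item $h$ copies of $j$;
\item the items $1,2,\dots,3N$.
\end{enumerate}
The players pass on the current position, and the referee supplies parts 2--4.

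The whole stream has $F_p\le3N2^p+(3h)^p\le C_2h^p\le2C_2N\le\sqrt n$. So an item is heavy in a suffix exactly when it occurs in that suffix. For a suffix that starts before part 4, the items that occur are exactly $[3N]$. Every later suffix is fixed. Hence the oracle's table does not depend on the inputs or on $j$, and every party can answer every query.

The moment of the stream is
\[
G(\xi)=(h+1+\xi)^p+(2N-\xi)2^p+(N-1+\xi).
\]
If $\xi\ge q/4$, then
\[
G(\xi)-G(0)\ge\xi(ph^{p-1}-2^p)\ge\xi h^{p-1}\ge3\eps C_2h^p\ge3\eps G(0).
\]
The referee accepts if the estimate exceeds $(1+\eps)G(0)$. This separates the two cases, because $(1-\eps)(1+3\eps)>1+\eps$. By \eqref{eq:lb}, $S=\Omega(N/(\eps h)^2)=\Omega(n^{1/2-1/p}/\eps^2)$.
\end{proof}

\subsection{Polynomial decay with causal queries}

The next instance hides a group of about $\eps^p\sqrt n$ items in the old part of the stream, just below the oracle's threshold. The group returns near the end, where updates weigh about $1/\eps$ times more. Only then do its old occurrences become important.

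\begin{theorem}\label{thm:lb-decay}
Let $p>2$ and $0<\alpha<1$ be constants, let $w(\tau)=\tau^{-\alpha}$, and let $n^{-\min\{1/(2p),\,\alpha/4\}}\le\eps\le\eps_0$. A one-pass algorithm that makes only causal queries to a deterministic suffix-compatible oracle and $(1\pm\eps)$-approximates $F_p(x^w)$ with probability $2/3$ needs $\Omega(n^{1/2-1/p}/\eps^p)$ bits on streams of length $\poly(n)$. This holds even if it knows $m$ and $w$.
\end{theorem}

Taking $\alpha=2/p$ shows that Theorem~\ref{thm:decay}(a) is tight for all $n^{-1/(2p)}\le\eps\le\eps_0$.

\begin{proof}
We take $n$ even to avoid rounding. For a constant $C_3$ chosen below, set
\begin{gather*}
\mu=\lceil(4n)^{\alpha/(1-\alpha)}\rceil,\qquad m=4n\mu,\qquad \omega=\mu m^{-\alpha}\ge1,\qquad \tau_0=\lceil m(16\eps)^{1/\alpha}\rceil,\\
q=\lfloor n^{1/(2p)}/3\rfloor,\qquad \kappa=\lceil C_3\eps^p\sqrt n\rceil,\qquad N=\lfloor n/(2\kappa)\rfloor .
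\end{gather*}
Since $\eps^p\sqrt n\ge1$, we have $N=\Theta(\sqrt n/\eps^p)$. Let $\Gamma=(m/\tau_0)^\alpha$, which lies in $[1/(32\eps),1/(16\eps)]$.

\emph{The stream.} Identify $[N]$ with disjoint groups of $\kappa$ items in $[n/2]$. The other $n/2$ items are \emph{fillers}. Start from the stream of length $m$ that cycles through the fillers, and overwrite two segments.
\begin{enumerate}
\item Beginning at position $1$, each player in turn writes $\mu$ copies of every item in each of that player's groups. This takes at most $(N+q)\kappa\mu\le n\mu=m/4$ positions.
\item The positions with ages in $[\tau_0,\tau_0+\kappa q\mu)$ receive $q\mu$ copies of every item in group $j$.
\end{enumerate}
We have $\kappa q=O(n^{1/2+1/(2p)})=o(n^{3/4})$ and $\tau_0\ge4\mu n^{3/4}$. So the ages in the second segment lie in $[\tau_0,2\tau_0]$, and for small $\eps_0$ that segment lies in the last quarter of the stream. The players pass on the current position, and the referee supplies everything after the first segment.

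\emph{The oracle.} A suffix that starts at $s\le m/4$ contains the middle half of the stream, where each filler occurs $4\mu$ times. Its moment is thus at least $n\mu^p$, and a heavy item would need frequency at least $\mu n^{1/(2p)}$. No item occurs more than $\max\{8\mu,2q\mu\}<\mu n^{1/(2p)}$ times. So $\cO(i,s)=0$ for all $i$ and all $s\le m/4$. This answers every causal query made while the players run the algorithm. The referee knows every later suffix in full, and so can answer all queries.

\emph{The moment.} Each update in the first quarter has weight between $m^{-\alpha}$ and $2m^{-\alpha}$. So when a player writes an item, the weighted count of those $\mu$ updates lies in $[\omega,2\omega]$. There are at most $n$ such pairs of a player and an item. The occurrences of a filler are at least $n/2$ apart, so its weighted frequency is at most
\[
1+\frac2n\sum_{\tau\le m}\tau^{-\alpha}\le1+\frac{8\omega}{1-\alpha}.
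\]
Let $\Phi$ be the sum of the $p$-th powers of the weighted counts of all these pairs and of all fillers. Then $\Phi\le C_4n\omega^p$, where $C_4$ depends only on $p$ and $\alpha$.

For an item $i$ of group $j$, let $h_i$ be its weighted count in the second segment, so that $q\Gamma\omega/2\le h_i\le q\Gamma\omega$. Let $G=\sum_ih_i^p$. With $C_3=256^pC_4$,
\[
G\ge\kappa\,(q\Gamma\omega/2)^p\ge C_3\,256^{-p}\,n\omega^p\ge\Phi .
\]
Each term of $\Phi+G$ is known to one party. By passing on a running sum with $O(\log n)$ bits, the players let the referee learn $\Phi+G$ to relative error $\eps/10$.

If $\xi=0$, then $F_p(x^w)=\Phi+G$. If $\xi\ge q/4$, each item $i$ of group $j$ has weighted count $o_i\ge q\omega/4\ge h_i/(4\Gamma)\ge4\eps h_i$ in the first segment. Since $p\ge2$,
\[
(h_i+o_i)^p\ge h_i^p+ph_i^{p-1}o_i+o_i^p\ge(1+8\eps)h_i^p+o_i^p .
\]
Moreover, $o_i^p$ is at least the contribution of $i$ to $\Phi$. Hence
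\[
F_p(x^w)\ge\Phi+(1+8\eps)G\ge(1+4\eps)(\Phi+G).
\]
The referee accepts if the estimate exceeds $1+2\eps$ times its value for $\Phi+G$. This separates the two cases when $\eps\le1/8$. By \eqref{eq:lb}, $S=\Omega(N/q^2)=\Omega(n^{1/2-1/p}/\eps^p)$.
\end{proof}

\appendix
\section{The Communication Bound}\label{app:comm}

We prove Lemma~\ref{lem:comm} by the conditional information method of \cite{BJKS04}. Information is measured in nats.

\begin{proof}[Proof of Lemma~\ref{lem:comm}]
Suppose the transcript $\Pi$ has $c$ bits. Fix the coins, so that the protocol is deterministic. Let $\zeta_j$ be the total variation distance between the laws of $\Pi$ under $\cD_j^0$ and $\cD_j^1$. Under $\cD$, let $O_j$ be the player picked by $j$, and let $X_j\in\{0,1\}^q$ record who holds $j$. The $X_j$ are independent given $O=(O_1,\dots,O_N)$, so
\[
c\ge I(X;\Pi\mid O)\ge\sum_{j=1}^NI(X_j;\Pi\mid O).
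\]

Fix $j$ and a value $o$ of $O_{-j}$. Given $o$, the players' inputs outside $j$ are independent of one another. By the rectangle property, the law of $\Pi$ when $X_j$ is set to $z\in\{0,1\}^q$ has the form $P_z(\pi)=\prod_{l=1}^q\phi_l(\pi,z_l)$. Let $\bar P_l=\frac12(P_0+P_{e_l})$, where $e_l$ is the $l$-th unit vector, and let $\bar P=2^{-q}\sum_zP_z$. On the support of $P_0$,
\[
\frac{\bar P(\pi)}{P_0(\pi)}=\prod_{l=1}^q\frac{\phi_l(\pi,0)+\phi_l(\pi,1)}{2\phi_l(\pi,0)}=\prod_{l=1}^q\frac{\bar P_l(\pi)}{P_0(\pi)} .
\]
Hence $\KL(P_0\|\bar P)=\sum_l\KL(P_0\|\bar P_l)$. On the other hand,
\[
I(X_j;\Pi\mid O_j=l,\ O_{-j}=o)=\tfrac12\KL(P_0\|\bar P_l)+\tfrac12\KL(P_{e_l}\|\bar P_l)\ge\tfrac12\KL(P_0\|\bar P_l).
\]
Average over $l$ and $o$. The averages of $P_0$ and $\bar P$ over $o$ are the laws of $\Pi$ under $\cD_j^0$ and $\cD_j^1$. So Pinsker's inequality and convexity give
\[
I(X_j;\Pi\mid O)\ge\frac1{2q}\,\E_o\KL(P_0\|\bar P)\ge\frac{\zeta_j^2}{q}.
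\]
Thus $\sum_j\zeta_j^2\le qc$ for every setting of the coins. By hypothesis, the average of each $\zeta_j$ over the coins is at least $1/4$. Jensen's inequality now gives $c\ge N/(16q)$.
\end{proof}

\end{document}
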